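# ITERATED LOGARITHMS IN $m$-VARIATE WAVELET THRESHOLDING OF SHAPE-CONSTRAINED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hard thresholding mimics the ideal keep-or-kill wavelet estimator to within a factor of order $\log n$. We ask how far this factor falls if each empirical coefficient is processed together with $m-1$ pre-set linear functionals of the data. We work in Gaussian white noise, with Daubechies' wavelets with $N$ vanishing moments, and with bounded signals whose $N$th derivative has constant sign on each of a fixed number of intervals. We allow an additive term of order $\log^3 n$ in the normalised risk. For $N\ge2$ and fixed $m$, the best factor is the $m$-times iterated logarithm of $n$, raised to the power $1+o(1)$, and the number of variables needed for a bounded factor is $(1+o(1))\log^*n$. For Haar wavelets, the best bivariate factor has exact order $\log\log n$, and no estimator improves on the order $\log\log n/\log\log\log n$. The upper bounds are attained by a hard thresholding rule which consults distant ancestors in the coefficient tree. The lower bounds hold for arbitrary functionals and arbitrary rules.

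*Key words and phrases:* Bivariate thresholding, convex regression, ideal risk, information pooling, iterated logarithm, monotone regression, oracle inequality.

## 1. Introduction

We study the estimation of a function $f$ on $[0,1]$, with $\|f\|_\infty\le1$, in the white noise idealisation of equispaced regression with $n=2^J$ observations. For each $g\in L_2[0,1]$ we observe

$$X(g)=\sqrt n\,\langle f,g\rangle+\int_0^1 g\,dW,$$

where $W$ is a Brownian motion. An orthonormal wavelet basis $(\psi_{j,k})$ yields the empirical coefficients $Y_{j,k}=X(\psi_{j,k})=d_{j,k}+\varepsilon_{j,k}$, with $\varepsilon_{j,k}$ i.i.d. $N(0,1)$. The normalised risk of an estimator, and the *ideal risk*, are

$$R(\hat d,f)=\sum_{j,k}E(\hat d_{j,k}-d_{j,k})^2=nE\|\hat f-f\|_2^2,\qquad R^*(f)=\sum_{j,k}\min(d_{j,k}^2,1).$$

Donoho and Johnstone (1994) showed that thresholding attains the ideal risk to within a factor of order $\log n$, and that this factor cannot be improved over all signals.

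Fryzlewicz (2007) proposed to threshold each $Y_{j,k}$ with the help of a second, generic, Gaussian variable $Z_{j,k}$. In his BITUP algorithm, $Z_{j,k}$ is the parent of $Y_{j,k}$, or a shifted "foster parent". The motivation is that large coefficients tend to occur together. In his simulations the parent helped, while adding the grandparent did not. His risk bounds do not improve on the univariate ones.

This raises the question studied here. Suppose that the signal really does force large coefficients to occur together. *Can one auxiliary variable lower the order of the oracle factor, which variable should it be, and what is each further variable worth?* Clustering is guaranteed by shape constraints, such as piecewise monotonicity for Haar wavelets, or piecewise convexity for wavelets with two vanishing moments. We therefore pose the question for such signals.

Several lines of earlier work are relevant. Block thresholding removes the logarithm from minimax rates by pooling at least of order $\log n$ coefficients (Cai (1999), Hall, Kerkyacharian and Picard (1999)). Cai (2008) showed that pooling on this scale is necessary for adaptation over Besov balls. His count is of coordinates in a fixed basis, whereas a generic $Z_{j,k}$ may involve all of them. Tree structure is exploited by the rule of Autin (2008), and by model selection (Birgé and Massart (2001)), which mimics the best tree of coefficients through a global optimisation. For monotone signals, Gao, Han and Zhang (2020) showed that a penalised isotonic fit pays an iterated logarithm per constant piece, and that this is optimal. Cai and Low (2015) used differences of local averages to control the bias in estimating a convex function at a point, and our auxiliary variables rest on the same positivity. To our knowledge, none of this work determines what can be done with a given number of variables per coefficient.

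Our answer is as follows. It holds under the shape constraint described in Section 2, and up to an additive term of order $\log^3n$. The parent is of little use, since the factor remains at least of order $\log n/\log\log n$. An ancestor of order $\log\log n$ generations up reduces the factor to $\log\log n$. For every Daubechies wavelet other than Haar's, each further variable takes one more logarithm, and no choice of variables does substantially better. For Haar wavelets the progression stops after the second variable. The hierarchy formally resembles the trade-off between rounds and communication in Sağlam and Tardos (2013).

Section 2 introduces the setting and the auxiliary variables. Section 3 defines the estimator and derives its generic risk properties. The oracle inequalities are in Section 4 and the lower bounds in Section 5. Proofs are in the Appendix.

## 2. Motivation and preliminaries

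Let $\phi$ and $\psi$ be a Daubechies (1992) scaling function and wavelet with $N\ge1$ vanishing moments, of any phase, supported on $[0,S]$, where $S=2N-1$. The case $N=1$ is Haar's. We identify $[0,1)$ with the circle. For a compactly supported $g$, we write $g_{j,k}$ for the periodisation of $2^{j/2}g(2^jx-k)$. Our basis consists of the constant function and the $\psi_{j,k}$, for $j\ge0$ and $0\le k<2^j$. Positive constants $c,C,C_0,\ldots$ depend on the wavelet only.

For $J\ge2$, define the iterated logarithms

$$L_1=J,\qquad L_{i+1}=\lceil\log_2L_i\rceil .$$

They decrease strictly until they reach the value 2, at an index which we denote by $\log^*n$.

**Signals.** Let $\mathcal F_q$ be the class of $f$ with $\|f\|_\infty\le1$ for which at most $q$ points divide the circle into open arcs, on each of which the distributional derivative $f^{(N)}$ is a nonnegative or a nonpositive measure. For $N=1$ these are the piecewise monotone functions, and for $N=2$ the piecewise convex or concave ones. Jumps between arcs are allowed.

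**Estimators.** An estimator is *$m$-variate* if

$$\hat d_{j,k}=\delta_{j,k}\{Y_{j,k},X(g^{(1)}_{j,k}),\ldots,X(g^{(m-1)}_{j,k})\},$$

where the $\delta_{j,k}$ are measurable and the $g^{(i)}_{j,k}\in L_2[0,1]$ are non-random. Both may depend on $n$, $j$ and $k$ in any way. Our quantities of interest are

$$\Pi(\hat d)=\sup_{f\in\mathcal F_1}\frac{R(\hat d,f)}{R^*(f)+J^3},\qquad \Pi_m(n)=\inf\{\Pi(\hat d):\hat d\text{ is $m$-variate}\}.$$

The auxiliary variables depend on the following fact, which fails for Haar wavelets.

**Lemma 2.1.** *Let $N\ge2$, and let $v$ be a finite linear combination of the functions $\phi(\cdot-k)$. If $v^{(N)}\ge0$ on an open interval $G$, then $v^{(N)}=0$ on $G$.*

**Lemma 2.2.** *There is a continuous $\Theta\ge0$, supported in $[-1,S+2]$ and positive on $[0,S+1]$, such that $\theta=\Theta^{(N)}$ has unit $L_2$ norm. For $N=1$ we can take $\theta=(I_{[-1,1)}-I_{[1,3)})/2$. For $N\ge2$ we can take $\theta$ smooth and orthogonal to every $\phi(\cdot-k)$.*

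We fix this $\theta$, and the least $j_0$ with $2^{j_0}>S+3$. For $j\ge j_0$, the variable $X(\theta_{j,k})$ has unit variance. We denote its mean by $\zeta_{j,k}$, and call the arc $2^{-j}[k-1,k+S+2]$ its *window*.

**Example.** Let $\Psi$ be the $N$-fold primitive of $\psi$, which is supported on $[0,S]$, and let $\omega_j=\sqrt n\,2^{-j(N-1/2)}$. Suppose that $f^{(N)}=\mu$ is a measure on an open arc containing the supports involved. Integration by parts gives

$$d_{j,k}=(-1)^N\omega_j\int\Psi(2^jx-k)\,d\mu,\qquad \zeta_{j,k}=(-1)^N\omega_j\int\Theta(2^jx-k)\,d\mu. \tag{2.1}$$

Consider the ancestor $(j-\ell,\lfloor k2^{-\ell}\rfloor)$ of $(j,k)$. Its copy of $\Theta$ is bounded below on the support of $\psi_{j,k}$. Hence, if $\mu$ has constant sign on an open arc containing the ancestor's window, then

$$|\zeta_{j-\ell,\lfloor k2^{-\ell}\rfloor}|\ge c\,2^{\ell(N-1/2)}|d_{j,k}|. \tag{2.2}$$

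A parent thus offers a guaranteed amplification of constant order. An ancestor of order $\log\log n$ generations up offers $(\log n)^{1/2}$, which is enough to pass a universal threshold. Such an ancestor has at most of order $\log n$ descendants at level $j$, and a threshold of order $(\log\log n)^{1/2}$ suffices to screen them. This is the original problem with $\log n$ in place of $n$, which suggests repeating the device.

## 3. Generic risk properties

### 3.1. The estimator

For $1\le m\le\log^*n$, let

$$t_i=4L_i^{1/2},\qquad \ell_i=\Big\lceil\frac{L_{i+1}}{2N-1}\Big\rceil,\qquad Z^{(i)}_{j,k}=X\big(\theta_{j-\ell_i,\lfloor k2^{-\ell_i}\rfloor}\big).$$

The estimator $\hat d^{(m)}$ is computed as follows.

1. For $j_0+\ell_1\le j<J$, keep $Y_{j,k}$ if
$$|Y_{j,k}|>t_1,\qquad\text{or}\qquad |Y_{j,k}|>t_m\ \text{ and }\ |Z^{(i)}_{j,k}|>t_i\ \text{ for all } i<m. \tag{3.1}$$
Otherwise estimate $d_{j,k}$ by zero.
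2. For the remaining $0\le j<J$, keep $Y_{j,k}$ if and only if $|Y_{j,k}|>t_1$.
3. Keep the smooth coefficient, and estimate $d_{j,k}$ by zero for $j\ge J$.

For $m=2$ this is a two-threshold rule, in the spirit of the hysteresis thresholding of Canny (1986). Unlike in the chi-square rule of Fryzlewicz (2007), a large auxiliary variable only lowers the threshold for $Y_{j,k}$, and never removes it.

### 3.2. Upper bound for the risk

Call a pair $(j,k)$ *regular* if it is treated in Step 1 and the window of each $Z^{(i)}_{j,k}$, $i<m$, lies in an open arc on which $f^{(N)}$ has constant sign. Let $\mathcal I$ be the set of the other pairs with $0\le j<J$, and let

$$\Omega(f)=\#\{(j,k):\ j_0\le j<J,\ |\zeta_{j,k}|>1\}.$$

**Proposition 3.1.** *If $\|f\|_\infty\le1$ and $1\le m\le\log^*n$, then*

$$R(\hat d^{(m)},f)\le C\Big\{L_mR^*(f)+J\sum_{(j,k)\in\mathcal I}\min(d_{j,k}^2,1)+e^{-L_m}\Omega(f)+1\Big\}.$$

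It remains to compare $\Omega(f)$ with the ideal risk. The difficulty is that $\Psi$ may change sign, so that $d_{j,k}$ can be small where $\mu$ is large.

**Proposition 3.2.** (a) *If $\|f\|_\infty\le1$, then $\Omega(f)\le CJR^*(f)$.*

(b) *If $N\ge2$ and $f\in\mathcal F_q$, then $\Omega(f)\le C\{R^*(f)+qJ\}$.*

## 4. Oracle inequalities

**Theorem 4.1.** *Let $1\le m\le\log^*n$.*

(a) *If $\|f\|_\infty\le1$, then $R(\hat d^{(m)},f)\le CJ\{R^*(f)+1\}$.*

(b) *Suppose that $m\le2$ or $N\ge2$. If $f\in\mathcal F_q$, then*

$$R(\hat d^{(m)},f)\le C\{L_mR^*(f)+qJ^3\}.$$

The estimator does not use $q$, the arcs or the signs, and $C$ does not depend on $m$. Part (a) shows that the classical guarantee is retained, up to a constant, when the shape constraint fails. Part (b) improves on it whenever $R^*(f)$ is of larger order than $qJ^2$ and $m\ge2$. For $N\ge2$ and $m=\log^*n$, the factor multiplying the ideal risk is a constant.

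We have not tuned the constants, and we make no claim about finite-sample performance. We only note that $\ell_1=1$ when $n=1{,}024$ and $N\ge3$. At such sample sizes, the ancestor prescribed by the theory sits at the level of the parent.

## 5. Lower bounds

### 5.1. Arbitrary auxiliary variables

**Theorem 5.1.** *There is a constant $C_0$ such that, if $1\le m\le\log^*n$ and $L_m\ge C_0m$, then*

$$\Pi_m(n)\ge\frac{c\,L_m}{m\,L_{m+1}}.$$

*For $N=1$, the bound improves to $\Pi_m(n)\ge cL_m/m$.*

The proof uses $m$ signals whose $N$th derivatives are combs of point masses, of increasing density. Consecutive combs give $m$ differences, and $m-1$ linear functionals cannot separate all of them. At some density, therefore, the auxiliary variables fail to distinguish a sparse signal from a dense one. The argument ends with a change of measure of the kind used by Brown and Low (1996).

### 5.2. Parents and foster parents

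**Proposition 5.1.** *Suppose that $\hat d_{j,k}=\delta_{j,k}(Y_{j,k},Y_{j-1,\pi_j(k)})$ for $j\ge1$, where each $\pi_j$ is non-random and at most two-to-one. For all large $n$, we have $\Pi(\hat d)\ge cL_1/L_2$, and $\Pi(\hat d)\ge cL_1$ if $N=1$.*

This covers BITUP, in its decimated form, with any pre-set shifts and any thresholds.

### 5.3. The Haar exception

**Theorem 5.2.** *Let $N=1$. For all large $n$, every estimator satisfies $\Pi(\hat d)\ge cL_2/L_3$.*

The reason is that a jump at a dyadic point is invisible to all finer Haar wavelets, and a perturbation can hide beside it at any of order $\log n$ scales. The construction adapts that of Gao, Han and Zhang (2020).

**Corollary 5.1.** *As $n\to\infty$, the following statements hold.*

(a) *If $N\ge2$ and $m$ is fixed, then $\Pi_m(n)=L_m^{1+o(1)}$.*

(b) *If $N\ge2$, then $\Pi_m(n)$ is bounded for $m=\log^*n$. It tends to infinity if $m\le(1-\epsilon)\log^*n$ for a fixed $\epsilon>0$.*

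(c) *If $N=1$, then $\Pi_1(n)\asymp\log n$ and $\Pi_2(n)\asymp\log\log n$. Moreover, $cL_2/L_3\le\Pi_m(n)\le CL_2$ for every $m\ge2$.*

We do not determine the exact order of $\Pi_m(n)$ in part (a), or in part (c) for $m\ge3$. In both cases a factor of one further iterated logarithm separates our bounds.

## Appendix 1. Proofs

**Proof of Lemma 2.1.** Write $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. By Daubechies (1992, Chapter 6), the low-pass filter is $\{(1+e^{-i\xi})/2\}^Np(\xi)$, where $p$ is a trigonometric polynomial with real coefficients, $p(0)=1$, and

$$|p(\xi)|^2=\sum_{r=0}^{N-1}\binom{N-1+r}{r}\sin^{2r}(\xi/2).$$

The product $\hat\eta(\xi)=\prod_{r\ge1}p(2^{-r}\xi)$ is the Fourier transform of a real, compactly supported distribution $\eta$. Since $\hat\phi(\xi)=\{(1-e^{-i\xi})/(i\xi)\}^N\hat\eta(\xi)$, we have

$$\phi^{(N)}=\sum_{r=0}^N(-1)^r\binom Nr\eta(\cdot-r).$$

As $|p|\ge1$ and $N\ge2$, the number $\kappa=\hat\eta(2\pi)$ satisfies $|\kappa|\ge|p(\pi)|\ge\sqrt3$. Hence the 1-periodic function $T(x)=1-\mathrm{Re}(e^{-2\pi ix}/\kappa)$ satisfies

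$$T\ge1-3^{-1/2},\qquad\langle\eta,T\rangle=0.$$

Let $\mu=v^{(N)}$ on $G$. For any $j\ge0$ we can write $v=\sum_kc_k\phi(2^jx-k)$, with $c_k=2^j\int v(x)\phi(2^jx-k)dx$. Therefore

$$v^{(N)}=\sum_kb_k2^j\eta(2^jx-k),\qquad b_k=2^{j(N-1)}\sum_{r=0}^N(-1)^r\binom Nrc_{k-r}.$$

The difference $\sum_r(-1)^r\binom Nr\phi(\cdot+r)$ has $N$ vanishing moments, so it equals $\chi^{(N)}$ for a continuous, compactly supported $\chi$. It follows that $b_k=(-1)^N\int\chi(2^jx-k)d\mu$ whenever the integrand is supported in $G$.

Take $w\in C_c^\infty(G)$ with $w\ge0$. Since $\langle\eta,T\rangle=0$,

$$\int w(x)T(2^jx)\,d\mu=\sum_kb_k\Big\langle\eta,\ \big[w\{2^{-j}(\cdot+k)\}-w(2^{-j}k)\big]T\Big\rangle .$$

Each bracket is $O(2^{-j})$, uniformly in $k$, because $\eta$ has compact support and finite order. Only those $k$ with $2^{-j}k$ within $C2^{-j}$ of the support of $w$ contribute. For large $j$, the sum of their $|b_k|$ is at most $C\mu(K)$, where $K\subset G$ is a fixed compact neighbourhood of that support. The right-hand side thus tends to zero as $j\to\infty$. The left-hand side is at least $(1-3^{-1/2})\int w\,d\mu$, so $\mu=0$. ∎

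**Proof of Lemma 2.2.** The case $N=1$ is immediate. For $N\ge2$, let $G=(-1,S+2)$, and let $\mathcal E$ be the finite-dimensional space spanned by the restrictions to $G$ of the distributions $\phi^{(N)}(\cdot-k)$. Each nonnegative function in $C_c^\infty(G)$ defines an element of the dual space $\mathcal E'$, and these elements form a convex cone.

If this cone were not all of $\mathcal E'$, it would lie in a closed half-space. Then $\mathcal E$ would contain a nonzero nonnegative distribution, contrary to Lemma 2.1.

Take a nonnegative $\Theta_1\in C_c^\infty(G)$ that is positive on $[0,S+1]$. By the above, there is a nonnegative $\Theta_2\in C_c^\infty(G)$ such that $\Theta_1+\Theta_2$ annihilates $\mathcal E$. A suitable multiple of $\Theta_1+\Theta_2$ has the required properties. ∎

**Proof of Proposition 3.1.** The smooth coefficient contributes 1. For $j\ge J$ we have $|d_{j,k}|\le\sqrt n\,2^{-j/2}\|\psi\|_1\le C$, so these levels contribute at most $CR^*(f)$. For the other pairs we drop the subscripts, write $\zeta^{(i)}=EZ^{(i)}$, and use

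$$E(\hat d-d)^2=d^2P(\text{kill})+E\{\varepsilon^2I(\text{keep})\}.$$

*The first term.* A killed coefficient has $|Y|\le t_1$, and this event has probability at most $e^{-d^2/8}$ if $|d|\ge2t_1$. The first term is therefore always at most $CJ\min(d^2,1)$.

Now let the pair be regular. Since $2^{\ell_i(2N-1)}\ge L_i$, (2.2) gives $|\zeta^{(i)}|\ge cL_i^{1/2}|d|$. Let $C_1=\max(2,8/c)$. If $|d|\le C_1t_m$, then $d^2\le CL_m\min(d^2,1)$. If $|d|>C_1t_m$, then $|d|\ge2t_m$ and $|\zeta^{(i)}|\ge2t_i$ for all $i<m$, so that

$$d^2P(\text{kill})\le d^2\Big(e^{-d^2/8}+\sum_{i<m}e^{-c^2L_id^2/8}\Big)\le C.$$

The last step uses the fact that the $L_i$ are distinct positive integers. Thus, for regular pairs, the first term is at most $CL_m\min(d^2,1)$.

*The second term.* Pairs with $|d|>1$ contribute at most $R^*(f)$. For the others we use $E\{\varepsilon^2I(B)\}\le\{3P(B)\}^{1/2}$. A normal variable with unit variance and mean in $[-1,1]$ exceeds $t_i$ in modulus with probability at most $2e^{-9L_i/2}$. The first condition in (3.1) therefore contributes at most $C2^Je^{-9J/4}\le C$ in total.

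For the second condition, let the *type* of a pair be the least $i<m$ with $|\zeta^{(i)}|\le1$, or $m$ if there is none. A pair of type $i$ with $|d|\le1$ meets that condition with probability at most $2e^{-9L_i/2}$. There are at most $2^J$ pairs of type 1. A pair of type $i\ge2$ has $|\zeta^{(i-1)}|>1$, so there are at most $2^{\ell_{i-1}}\Omega(f)\le2^{L_i}\Omega(f)$ of these. The total is at most

$$C+C\,\Omega(f)\sum_{i=2}^m2^{L_i}e^{-9L_i/4}\le C+Ce^{-L_m}\Omega(f).\qquad∎$$

**Proof of Proposition 3.2(a).** Write $f=f_1+f_2$, where $f_1$ is the part of the expansion with $|d_{j,k}|>1$. Then $f_1$ has at most $R^*(f)$ terms, and $n\|f_2\|_2^2\le R^*(f)$.

Fix a level $j$. Each basis function is orthogonal to all but at most $C$ of the $\theta_{j,k}$. For $N\ge2$, this is because coarser basis functions are orthogonal to all of them, while the others meet at most $C$ windows. For $N=1$, the window must contain one of the three discontinuities of the wavelet.

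Hence $\langle f_1,\theta_{j,k}\rangle=0$ for all but $CR^*(f)$ values of $k$. The windows have bounded overlap, so $\sum_kn\langle f_2,\theta_{j,k}\rangle^2\le CR^*(f)$. Summing over $j<J$ gives the result. ∎

**Proof of Proposition 3.2(b).** Fix one of the arcs $G$, viewed as an interval of the line, and let $\mu=\pm f^{(N)}\ge0$ on $G$. For a dyadic interval $Q=2^{-j}[k,k+1)\subset G$, put $M(Q)=\omega_j\mu(Q)$. The parent of $Q$, if it lies in $G$, has a value of $M$ at least as large. The heavier child of $Q$ has a value at least $2^{-(N+1/2)}M(Q)$.

Let $\rho=2S+2$. The *neighbours* of $Q$ are the $2\rho+1$ intervals at its level within $\rho$ steps of it. Call $Q$ *interior* if the closures of its neighbours lie in $G$. Children of interior intervals are interior. For interior $Q$, (2.1) gives

$$cM(Q)\le|\zeta_{j,k}|\le C\sum_{Q'\text{ neighbour of }Q}M(Q'). \tag{A.1}$$

Choose a constant $a>0$ so that $|\zeta_{j,k}|>1$ forces $M(Q')\ge a$ for some neighbour $Q'$. Let $\mathcal T_b$ be the forest of interior intervals with $M\ge b$. Since $|\zeta_{j,k}|\le C\sqrt n\,2^{-j/2}$, the forest $\mathcal T_a$ is confined to levels $j\le J+C$.

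Fix $h$ with $2^h\ge6\rho+1$. Call $Q$ *deep* if all intervals within $3\rho$ steps of it are interior, together with their ancestors up to $h$ generations. At each level, at most $C$ intervals meeting $G$ are not deep. By (A.1),

$$\Omega(f)\le C\sum_G(|\mathcal T_a|+J). \tag{A.2}$$

*Step 1: reduction to dominant intervals.* Let $D>1$. Call $Q\in\mathcal T_a$ *dominant* if $M(Q')\le DM(Q)$ for all its neighbours $Q'$. Starting from a deep $Q\in\mathcal T_a$, move repeatedly to a neighbour whose value of $M$ is more than $D$ times the current one. Either we reach a dominant interval in at most two moves, or we find three distinct members of $\mathcal T_{aD}$ within $3\rho$ steps of $Q$.

In the second case, these three intervals have at most two distinct ancestors $h$ generations up. Two of them therefore have a lowest common ancestor within $h$ generations, and this is a branching node of $\mathcal T_{aD}$. Each branching node arises in this way from at most $C$ intervals $Q$, with $C$ independent of $D$.

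A finite forest has no more branching nodes than leaves. The leaves of $\mathcal T_{aD}$ are disjoint intervals. Following heavier children, each leaf has a chain of $\lambda=\lfloor(N+1/2)^{-1}\log_2D\rfloor$ descendants in $\mathcal T_a$. Hence $\mathcal T_{aD}$ has at most $|\mathcal T_a|/\lambda$ leaves, and

$$|\mathcal T_a|\le CJ+C\,\#\{\text{dominant intervals}\}+C|\mathcal T_a|/\lambda.$$

Fix $D$ so large that the last term is at most $|\mathcal T_a|/2$.

*Step 2: a dominant interval has a large coefficient nearby.* Since $\theta$ is orthogonal to all $\phi(\cdot-k)$, it has an $L_2$ expansion

$$\theta=\sum_{r\ge0}\sum_l\alpha_{r,l}\,2^{r/2}\psi(2^r\cdot-l),$$

in which every wavelet that occurs is supported in $[-1-S,2S+2]$. The $N$-fold primitives of the partial sums are supported in the same interval and converge uniformly to $\Theta$. Take a finite partial sum for which the uniform error is at most $\tau$. For a dominant $Q=2^{-j}[k,k+1)$, (2.1) and (A.1) give

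$$cM(Q)\le\Big|\sum_{r,l}\alpha_{r,l}\,d_{j+r,\,2^rk+l}\Big|+\tau(2\rho+1)DM(Q),$$

where the sum is finite. Choose $\tau$ so that the last term is at most $cM(Q)/2$. As $M(Q)\ge a$, one of the coefficients in the sum has modulus at least a positive constant.

The wavelet of this coefficient is supported in $G$, and each coefficient is used by at most $C$ intervals. The number of dominant intervals over all arcs is therefore at most $CR^*(f)$. Together with Step 1 and (A.2), this completes the proof. ∎

**Proof of Theorem 4.1.** Part (a) follows from Propositions 3.1 and 3.2(a).

For part (b), Step 2 of the estimator concerns at most $C2^{\ell_1}\le CJ$ pairs. Any other pair in $\mathcal I$ has a window containing one of the $q$ endpoints. There are at most $CqJ\sum_i2^{\ell_i}\le CqJ^2$ such pairs. The second term in Proposition 3.1 is thus at most $CqJ^3$.

If $m\le2$, then $e^{-L_m}\le1/J$, and we apply Proposition 3.2(a). If $N\ge2$, we apply Proposition 3.2(b). ∎

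**Proof of Theorem 5.1.** Put $j=\lfloor J/(2N+2)\rfloor$. Let $\mathcal K$ be the set of multiples $k$ of $S$ with $0<k<2^j-S$, and let $H=|\mathcal K|\asymp2^j$. We call the elements of $\mathcal K$ *sites*.

By the Gram–Schmidt procedure, adding functions if necessary, we may assume that $\psi_{j,k},g^{(1)}_{j,k},\ldots,g^{(m-1)}_{j,k}$ are orthonormal for each site. The auxiliary vector is then independent of $Y_{j,k}$ and has identity covariance. We denote its mean by $P_kf\in\mathbb R^{m-1}$.

*Step 1: combs.* Choose $y\in(0,S)$ with $\Psi(y)\ne0$, taking $y=1/2$ if $N=1$. Let $x_k=2^{-j}(k+y)$ and $\gamma=1/\{\omega_j|\Psi(y)|\}$. For a nonnegative vector $u=(u_k)_{k\in\mathcal K}$, define

$$f_u(x)=\gamma\sum_ku_k\frac{(x-x_k)_+^{N-1}}{(N-1)!},\qquad0\le x<1.$$

Then $|d_{j,k}(f_u)|=u_k$ at each site, and $f_u\in\mathcal F_1$ provided that $\gamma\sum_ku_k\le1$. If, in addition, $u$ has at most $\nu\ge1$ nonzero entries, all at most $V\ge1$, then

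$$R^*(f_u)\le C\nu\log(2+VH/\nu)+CJ. \tag{A.3}$$

Indeed, the wavelets whose support contains the point 0 contribute at most $CJ$. Of the others, at most $C\min(2^{j'},\nu)$ have nonzero coefficients at a level $j'\le j$. At level $j+r$, $r>0$, at most $C\nu$ do, each of modulus at most $CV2^{-r/2}$. For $N=1$ these last coefficients vanish, so that $R^*(f_u)\le CH$.

*Step 2: scales.* Let $c_1=1/(4N+12)$, and define

$$s_0=H,\qquad s_{l+1}=\lfloor(\log s_l)^{1/(2N+5)}\rfloor,\qquad A^2=c_1L_m/8.$$

If $C_0$ is large, then $\log s_l\ge c_1L_{l+1}$ for $0\le l\le m-1$. This is clear for $l=0$, and it propagates because

$$\log s_{l+1}\ge\frac{\log c_1+(L_{l+2}-1)\log2}{2N+5}-1\ge c_1L_{l+2}$$

when $L_{l+2}\ge C_0$. Consequently,

$$s_l\ge\exp(c_1C_0m),\qquad A^2\le\tfrac18\log s_l,\qquad0\le l\le m-1.$$

By enlarging $C_0$, we may thus assume that fixed powers of $m$, $A$ and $\log s_l$ are dominated by any fixed positive power of $s_l$. Likewise, fixed powers of $J$ are dominated by any fixed positive power of $H$. We use this without further comment.

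*Step 3: thinning.* Let $f^0=0$ and $f^m=f_{A\mathbf1}$, where $\mathbf 1$ is the vector of ones. For $1\le l\le m-1$, divide $\mathcal K$ into consecutive blocks of $s_l$ sites, the last possibly shorter. On each block, consider the nonnegative vectors having the same moments $\sum_ku_kx_k^r$, $0\le r<N$, as $A\mathbf1$. They form a polytope whose vertices have at most $N$ nonzero entries, and $A\mathbf1$ is the mean of a suitably chosen random vertex.

Draw these vertices independently over the blocks, to obtain a vector $u^l$, and let $f^l=f_{u^l}$. The vector $u^l$ has at most $2NH/s_l$ nonzero entries, each at most $As_l$, and their sum is $AH$.

Because the moments agree, $f^m-f^l$ is a sum of independent centred functions with disjoint supports, one for each block. After multiplication by $\sqrt n$, each is bounded by $CAs_l^N2^{j/2}$, on an interval of length at most $Cs_l2^{-j}$. Therefore

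$$E|P_k(f^m-f^l)|^2\le CmA^2s_l^{2N+1}.$$

Put $B_l=s_l^{N+2}$. Call a site $k$ *good* if $u^l_k=0$ and $|P_k(f^m-f^l)|\le B_l/2$ for all $1\le l\le m-1$. By Markov's inequality, the expected proportion of sites that are not good is at most $\sum_l(2N+1)/s_l\le1/2$. We fix a realisation with at least $H/2$ good sites.

*Step 4: linear dependence.* For a good site $k$, let $e_l=P_k(f^{l+1}-f^l)$ for $0\le l\le m-1$. Then $|e_l|\le B_l$ for $l\ge1$.

These are $m$ vectors in $\mathbb R^{m-1}$, so $\sum_l\beta_le_l=0$ for some nonzero $\beta$. Normalise it so that $\beta_i=1=\max_l|\beta_l|$, for some index $i=i(k)$. Then

$$P_kf^m=\sum_l(1-\beta_l)e_l=\sum_{l=1}^ib_lP_kf^l+z_k, \tag{A.4}$$

where $b_l=\beta_l-\beta_{l-1}\in[-2,2]$ and $z_k=\sum_{l>i}(1-\beta_l)e_l$. If $i=m-1$, then $z_k=0$. Otherwise $|z_k|^2\le9B_{i+1}^2\le\frac18\log s_i$. In both cases,

$$A^2+|z_k|^2\le\tfrac14\log s_i. \tag{A.5}$$

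Fix a value $i$ that is shared by a set $\mathcal K'$ of at least $H/(2m)$ good sites.

*Step 5: two priors.* Let $U_1,\ldots,U_i$ be independent and uniform on $[0,8m]$. Put

$$F=\sum_{l=1}^iU_lf^l,\qquad F'=F+f^m,$$

with $F=0$ if $i=0$. Both functions lie in $\mathcal F_1$, because $\gamma AH(1+8m^2)\le CAm^2n^{-1/(4N+4)}\le1$.

By (A.3), $R^*(U_lf^l)\le CHs_l^{-1}\log s_l$. The square root of $R^*$ is subadditive, so

$$R^*(F)+J^3\le Hs_i^{-1/2},\qquad R^*(F')+J^3\le CH\log A. \tag{A.6}$$

For $N=1$, the factor $\log A$ can be omitted.

For $k\in\mathcal K'$ we have $d_{j,k}(F)=0$ and $|d_{j,k}(F')|=A$. Let $p_k$ and $p_k'$ be the probabilities of the event $|\hat d_{j,k}|\ge A/2$ under $F$ and $F'$ respectively, averaged over $U$.

By (A.4), the auxiliary vector has mean $\sum_l(U_l+b_l)P_kf^l+z_k$ under $F'$. The laws of $U+b$ and $U$ are within total variation distance $\sum_l|b_l|/(8m)\le1/4$. Once $U+b$ is replaced by $U$, the two models differ, given $U$, by a Gaussian shift of squared length $A^2+|z_k|^2$. The Cauchy–Schwarz inequality and (A.5) give

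$$p_k'\le\tfrac14+e^{(A^2+|z_k|^2)/2}p_k^{1/2}\le\tfrac14+s_i^{1/8}p_k^{1/2}.$$

If $\Pi(\hat d)>A^2$, there is nothing to prove. Otherwise (A.6) yields

$$\frac{A^2}4\sum_{k\in\mathcal K'}p_k\le ER(\hat d,F)\le A^2Hs_i^{-1/2}.$$

The average of $p_k$ over $\mathcal K'$ is then at most $8ms_i^{-1/2}$, and that of $p'_k$ is at most $1/4+(8m)^{1/2}s_i^{-1/8}\le1/2$. Hence

$$ER(\hat d,F')\ge\frac{A^2H}{16m}.$$

By (A.6), $\Pi(\hat d)\ge cA^2/(m\log A)$, and the factor $\log A$ is absent if $N=1$. Since $A^2=c_1L_m/8$, the theorem follows. ∎

**Proof of Proposition 5.1.** Use the combs of the preceding proof, with $F=0$, $F'=f_{A\mathbf1}$ and $A^2=c_2J$. By (2.1), the coefficients of $F'$ at level $j-1$ have modulus at most $CA$, except for the boundedly many whose wavelet contains 0 in its support.

As $\pi_j$ is at most two-to-one, the auxiliary variable has mean $z_k$ with $|z_k|\le CA$ at all but boundedly many sites. For small enough $c_2$, (A.5) holds at these sites with $i=0$. Step 5 then applies with $i=0$, with these sites as $\mathcal K'$, and with $m$ replaced by 1 in the bounds. ∎

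**Proof of Theorem 5.2.** Put $j=\lfloor J/4\rfloor$, $K=\lfloor J/8\rfloor$ and $A^2=\frac14\log K$. Let $Q_k=2^{-j}[k,k+1)$. Let $e_{k,r}$ be the indicator, scaled to unit $L_2$ norm, of the leftmost subinterval of $Q_k$ of length $2^{-j-r}$. With $r_k$ independent and uniform on $\{1,\ldots,K\}$, define

$$f=\sum_{k=0}^{2^j-1}\big(k2^{-j}I_{Q_k}-An^{-1/2}e_{k,r_k}\big).$$

For large $n$ we have $An^{-1/2}2^{(j+K)/2}\le2^{-j}$. Hence $f$ is nondecreasing and belongs to $\mathcal F_1$.

Within $Q_k$, the nonzero Haar coefficients at levels $j$ and finer have moduli $A2^{-r/2}$, for $1\le r\le r_k$. Therefore $R^*(f)+J^3\le C2^j\log A$.

The data on different intervals $Q_k$ are independent, so the Bayes risk is a sum over $k$. On each $Q_k$ there are $K$ hypotheses. Since $0\le\langle e_{k,r},e_{k,r'}\rangle\le2^{-1/2}$ for $r\ne r'$, their normalised means are at least $A/2$ apart, and their Kullback–Leibler divergences are at most $A^2$.

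By Fano's inequality, every test errs with average probability at least $1-(A^2+\log2)/\log K\ge1/2$. The Bayes risk is thus at least $2^jA^2/32$, and $\Pi(\hat d)\ge cA^2/\log A\ge cL_2/L_3$. ∎

**Proof of Corollary 5.1.** Parts (a) and (c) combine Theorems 4.1, 5.1 and 5.2 with the fact that $\Pi_m(n)$ is nonincreasing in $m$. The first claim of part (b) is Theorem 4.1(b) with $L_m=2$.

For the second claim, let $m'=\lfloor(1-\epsilon)\log^*n\rfloor$. Since $L_i>2^{L_{i+1}-1}$, the number $L_{m'}$ grows faster than any power of $\log^*n-m'$, and hence faster than any power of $m'$. Theorem 5.1 therefore applies to $m'$, and its bound tends to infinity. ∎
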